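\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathrm E}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\nsel}{n_{\mathrm{sel}}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\re}{Re}

\title{Choosing Between Anomaly Detectors:\\ Validation Without Anomalies Is Almost as Hard as Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When no real anomalies are available, a detector must be validated, as well as trained, on normal data. Zhou, Lau, Chen, Lee and Huo measure a detector by the symmetric difference between its acceptance region and a density level set. They use the classification risk against synthetic anomalies as an observable substitute for this error. We determine how good any substitute can be. Given $M$ detectors, the best of which has error at most $\epsilon$, we find up to constant factors the number of normal samples needed to pick one with error at most $\gamma$, for $\gamma$ above a constant multiple of $\epsilon$. The result holds for $\alpha$-H\"older densities in dimension $d$ under a margin condition. In particular, choosing between just two detectors to within a constant factor costs as many samples as learning the level set from scratch, divided by the $(1+d/\alpha)$-th power of a logarithm. No number of synthetic anomalies lowers this cost. The matching upper bound comes from a reweighted validation risk, whose guarantee improves on that of the classification risk by a power of the sample size.
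\end{abstract}

\section{Introduction}
In unsupervised anomaly detection (AD), one observes normal data and tries to find the region where their density exceeds a threshold. Many detectors can be fitted to the same data, with different architectures and training times, and one of them has to be deployed. The choice must be made without any real anomaly.

Zhou, Lau, Chen, Lee and Huo \cite{zhou} measure a detector by its level set error $S$, the mass of the points on which it disagrees with the normal region. They point out that $S$ cannot be computed, so it offers no direct way to compare detectors. Following Steinwart, Hush and Scovel \cite{shs}, they replace it by the risk $R$ of classifying normal data against synthetic anomalies. Their Theorem~1 bounds the excess risk of a ReLU network. A comparison inequality then gives their Theorem~2, a bound on $S$ of order $n^{-\alpha q/(d+\alpha(q+2))}$ up to logarithms. Here $\alpha$ is the smoothness, $d$ the dimension and $q$ the noise exponent.

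The replacement is lossy when it is used for comparing detectors. If the best candidate has error $\epsilon$, the candidate of smallest risk is only guaranteed an error of order $\epsilon^{q/(q+1)}$, even with infinite validation data. One may hope for a better criterion that finds a nearly best candidate from few samples. For the excess risk, and for density estimation in total variation, the cost of selection grows like $\log M$ and does not depend on the dimension \cite{lecue,yatracos,dl}.

We show that no such criterion exists for the level set error, and we find the exact cost of selection. To obtain error $\gamma$ from a list of $M$ detectors that contains one with error at most $\epsilon$, the number of normal samples needed is of order
\[
\gamma^{-1-2/q}\left(\ell+\frac{V}{\log^{1+d/\alpha}(e+V/\ell)}\right),
\qquad \ell=\min\{\log M,N\},\qquad V=N\Big(\frac\epsilon\gamma\Big)^{2+d/\alpha}.
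\]
Here $N$ is an explicit power of $1/\gamma$, and $\gamma^{-1-2/q}N$ is the cost of learning the normal region with no list at all. The first term is the familiar price of a union bound. The second is new: it is present already for $M=2$, and it carries the curse of dimensionality.

The lower bound hides the few mistakes of the better detector at random places where the density is far from the threshold. The upper bound caps the cost of such mistakes by reweighting the risk. To obtain the exact logarithm, we estimate the weights on a sequence of scales, using polynomials of lower degree on finer scales.

Section~\ref{sec:problem} defines the selection problem and Section~\ref{sec:method} describes the optimal rule. Section~\ref{sec:theory} states the theorems. Sections~\ref{sec:discussion} and~\ref{sec:related} discuss their scope and earlier work, and Section~\ref{sec:conclusion} concludes. The proofs are in the Supplementary Material.

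\section{Problem Formulation}\label{sec:problem}
\subsection{The Level Set Error of a Detector}
Let $\mu$ be a known probability measure on $\X=[0,1]^d$, and fix $\rho,\alpha,q,r,c_0>0$. Normal data $X_1,\dots,X_n$ are i.i.d.\ with an unknown density $h$ with respect to $\mu$. We identify a detector $f$ with its acceptance region $\Gamma=\{f>0\}$ and write
\[
u=h-\rho,\qquad S(\Gamma)=\mu\big(\Gamma\sd\{h>\rho\}\big).
\]
The H\"older ball $\mathcal H^{\alpha,r}$ consists of the functions on $\X$ whose derivatives of order less than $\alpha$ are bounded by $r$, and whose derivatives of order $\lceil\alpha\rceil-1$ are H\"older continuous with exponent $\alpha+1-\lceil\alpha\rceil$ and constant $r$.

\begin{assumption}\label{ass}
The density $h$ lies in $\mathcal H^{\alpha,r}$, and $\mu(|u|\le s)\le c_0s^q$ for all $s>0$.
\end{assumption}

Let $\mathcal P_\mu$ be the class of these densities. Up to the values of $r$ and $c_0$, this is the setting of \cite{zhou}. Indeed, their class probability satisfies $\eta-1/2=u/(2h+2\rho)$, and their marginal distribution has $\mu$-density $(h+\rho)/(1+\rho)$. We consider two models.
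\begin{itemize}
\item In the \emph{general model}, $\mu$ is arbitrary, as in the theorems of \cite{zhou}.
\item In the \emph{uniform model}, $\mu$ is Lebesgue measure, $q\min\{\alpha,1\}\le1$, and $\alpha q\le d$.
\end{itemize}
The first restriction in the uniform model is needed for $h$ to cross the level $\rho$ \cite[Proposition 4.1]{rv}. The second is the range of the classification lower bound in \cite{at}.

Throughout, $c$, $C$, their indexed versions and the constants in $\asymp$ are positive and depend only on $(\rho,\alpha,q,r,c_0,d)$. Unindexed constants may change from line to line.

\subsection{Comparing Detectors on Normal Data}
The classification risk against synthetic anomalies drawn from $\mu$ satisfies
\[
R(\Gamma)-R^*=\frac1{1+\rho}\int_{\Gamma\sd\{h>\rho\}}|u|\,d\mu,
\]
where $R^*$ is the Bayes risk. The comparison inequalities used in \cite{shs,zhou} are
\begin{equation}\label{eq:compare}
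R-R^*\le CS,\qquad S\le C(R-R^*)^{q/(q+1)}.
\end{equation}
The loss in the exponent does occur. Take $d=q=\rho=1$, $\mu$ uniform, $h(x)=x+1/2$ and $\epsilon<1/4$. The detectors $(1/2,1-\epsilon]$ and $(1/2+\sqrt\epsilon/2,1]$ have errors $\epsilon$ and $\sqrt\epsilon/2$, yet the second has the smaller risk. We therefore allow every possible validation rule.

\begin{definition}[Sample complexity of selection]
In either model, $\nsel(\gamma,\epsilon,M)$ is the least $n\ge1$ with the following property. For every $\mu$ in the model and all measurable sets $\Gamma_1,\dots,\Gamma_M$, there is a randomized rule $\hat\imath(X_1,\dots,X_n)$ such that
\[
\mathrm P\big(S(\Gamma_{\hat\imath})\le\gamma\big)\ge3/4\qquad\text{for every }h\in\mathcal P_\mu\text{ with }\min_iS(\Gamma_i)\le\epsilon.
\]
\end{definition}
The rule knows $\mu$, so it may generate any number of synthetic anomalies in any way. The answer is expressed through the quantities
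\[
N=\begin{cases}\gamma^{-d/(\alpha q)}&\text{in the general model},\\ \gamma^{1-d/(\alpha q)}&\text{in the uniform model},\end{cases}
\qquad p=1+\frac d\alpha,\qquad V=N\Big(\frac\epsilon\gamma\Big)^{p+1},
\]
and
\[
\Psi(\ell)=\gamma^{-1-2/q}\left(\ell+\frac V{\log^p(e+V/\ell)}\right).
\]

\section{Proposed Method --- Validation with a Reweighted Risk}\label{sec:method}
The risk charges $|u(x)|$ for a mistake at $x$. If both classes are reweighted by a positive function $w$, the best detector is unchanged and the charge becomes $|u(x)|w(x)$. We aim for $w\asymp t/(t+|u|)$, which caps the charge at order $t$. We cannot afford to estimate $u$ to accuracy $t$, so we construct random weights that have this size only in expectation.

\subsection{Local Kernels for an Arbitrary Reference Measure}
Local polynomial estimators can be unstable when $\mu$ is irregular. The next lemma, proved in Supplement~\ref{app:aux}, discards a small part of $\mu$ and divides the rest into blocks. Each block has its own pilot measure $\pi_b$, from which $h$ can be recovered stably at every scale.

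\begin{lemma}\label{lem:kernel}
Let $G\ge1$ and $J\ge0$ be integers and let $m>0$. There are finitely many nonnegative measures with
\[
\mu=\mu_0+\sum_{b\ge1}\mu_b,\qquad \sum_{b\ge1}\pi_b\le\mu,\qquad \mu_0(\X)\le mG^d,\qquad \mu_b(\X)\le m\quad(b\ge1),
\]
and measurable kernels $g_{b,j}$, $0\le j\le J$, such that for $\mu_b$-almost every $x$ and all $h\in\mathcal H^{\alpha,r}$,
\begin{equation}\label{eq:kernel}
|g_{b,j}(x,\cdot)|\le\frac{C2^{j(d+1)}}m,\qquad
\int|g_{b,j}(x,\cdot)|\,d\pi_b\le C,\qquad
\left|\int g_{b,j}(x,\cdot)h\,d\pi_b-h(x)\right|\le \frac{C}{(2^jG)^{\alpha}}.
\end{equation}
If $\mu$ is uniform and $mG^d\le1$, one can take $\mu_0=0$.
\end{lemma}

Let $\delta$ be the allowed failure probability, and suppose $0<\epsilon\le c_1\gamma$. We apply the lemma with
\begin{equation}\label{eq:param}
\begin{gathered}
t_0=\gamma^{1/q},\qquad t=\frac{c_1\gamma}{\epsilon}\,t_0\ge t_0,\qquad \ell=\log\frac M\delta,\qquad K=\max\left\{1,\frac{\log(e+V/\ell)}{2C_2}\right\},\\
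G=\lceil(Kt)^{-1/\alpha}\rceil,\qquad J=\lfloor\alpha^{-1}\log_2K\rfloor,\qquad m=\frac1{nKt^2}.
\end{gathered}
\end{equation}
The constants $C_1,C_2,c_2,c_1$ of this section are fixed, in that order, in Supplement~\ref{app:upper}. From now on, sums over $b$ exclude $b=0$.

\subsection{Estimating the Weights}
Draw a Poisson variable with mean $n/4$ and keep that many sample points. If the variable exceeds $n$, stop and return $\hat\imath=1$. Independently assign each kept point $X$
\[
\text{to }\Pi_b\text{ with probability }\frac13\frac{d\mu_b}{d\mu}(X),\qquad
\text{to }\Pi_{b,j}\text{ with probability }\frac{2^{-j}}3\frac{d\pi_b}{d\mu}(X),
\]
and discard it with the remaining probability. Put $n_j=2^{-j}n/12$ and $g_{b,-1}=0$. For fixed $b$ and $x$, define the polynomials
\[
H_j(z)=\prod_{Y\in\Pi_{b,j}}\left(1+z\,\frac{g_{b,j}(x,Y)-g_{b,j-1}(x,Y)}{n_jt}\right),\qquad 0\le j\le J.
\]
For $j\ge1$, let $\widetilde H_j$ consist of the terms of $H_j$ of degree at most $k_j=\lceil C_1K2^{-j\alpha}\rceil$. The weight is
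\begin{equation}\label{eq:weight}
\widehat w_b(x)=\re\int_0^1e^{-\ii\xi\rho/t}\,H_0(\ii\xi)\prod_{j=1}^J\widetilde H_j(\ii\xi)\,\log\frac1\xi\,d\xi .
\end{equation}

\subsection{Finding a Detector via Pairwise Comparisons}
For two indices $i,i'$, let $\chi=\one_{\Gamma_i}-\one_{\Gamma_{i'}}$. The reweighted difference of risks on block $b$ is
\[
Z_b=\frac1{n_0}\sum_{X\in\Pi_b}\chi(X)\widehat w_b(X)-\rho\int\chi\,\widehat w_b\,d\mu_b .
\]
Let $\sigma_\tau(z)=\max\{-1,\min\{1,z/\tau\}\}$ be the hard tanh, with $\tau=2e^{C_2K}/(c_2nt_0)$. We say that $i$ \emph{beats} $i'$ if $\sum_b\sigma_\tau(Z_b)>0$. Since $\sigma_\tau$ is odd, two indices cannot beat each other. The rule returns the first index $i$ that beats every $i'$ with $\mu(\Gamma_i\sd\Gamma_{i'})>\gamma/2$, and returns $1$ if there is none.

\section{Theoretical Guarantee and Matching Lower Bound}\label{sec:theory}
\begin{theorem}\label{thm:main}
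Consider either model, and let $r$ and $c_0$ be sufficiently large in terms of $(\rho,\alpha,q,d)$. There are constants $\gamma_0>0$ and $c_1\in(0,1/8]$ such that, for all $0<\gamma\le\gamma_0$, $0<\epsilon\le c_1\gamma$ and $M\ge2$,
\[
\nsel(\gamma,\epsilon,M)\asymp\Psi\big(\min\{\log M,N\}\big).
\]
The lower bound also holds for rules that may return any measurable set, whether or not it is on the list.
\end{theorem}

The proof is in Supplements~\ref{app:upper} and~\ref{app:lower}. We describe three consequences.

\paragraph{Long lists.} For $\log M\ge N$ the sample complexity has order $\gamma^{-1-2/q}N$, which is also the cost of learning without a list. Solving for $\gamma$ gives the learning rates
\[
r_n=n^{-\frac{\alpha q}{d+\alpha(q+2)}}\quad\text{(general model)},\qquad r_n=n^{-\frac{\alpha q}{d+2\alpha}}\quad\text{(uniform model)}.
\]
Thus the exponent in \cite[Theorem 2]{zhou} is the best possible over arbitrary $\mu$, however many synthetic anomalies are used, but not for uniform $\mu$. These two exponents are familiar from \cite{at,rv}. The new content of Theorem~\ref{thm:main} is the range $\log M\ll N$.

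\paragraph{Two detectors.} Fix any factor $\Lambda_0\ge1/c_1$. With constants depending also on $\Lambda_0$,
\begin{equation}\label{eq:two}
\nsel(\gamma,\gamma/\Lambda_0,2)\asymp\frac{\gamma^{-1-2/q}N}{\log^{1+d/\alpha}(e+N)}.
\end{equation}
Knowing that one of two given detectors is $\Lambda_0$ times more accurate than required therefore saves only a power of a logarithm.

\paragraph{Measuring one detector.} Suppose that $S(\Gamma)$ can be estimated for every fixed $\Gamma$ to within $\gamma/3$, with probability $7/8$. Choosing the detector with the smaller estimate then solves the problem with $M=2$ and $\epsilon=c_1\gamma$. Hence any empirical measure of $S$ with this accuracy needs at least a constant times the right side of \eqref{eq:two} in normal samples.

\medskip
The next theorem does not require $\epsilon$ to be known. Define $\theta\in(0,1)$ by
\[
\frac1\theta=1+\frac1q+\frac\alpha{d+2\alpha}\quad\text{(general model)},\qquad \frac1\theta=1+\frac1q\quad\text{(uniform model)}.
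\]

\begin{theorem}\label{thm:oracle}
In either model, let $n,M\ge2$ and $0<\delta\le1/2$. For every list $\Gamma_1,\dots,\Gamma_M$ there is a rule such that, for all $h\in\mathcal P_\mu$, with probability at least $1-\delta$,
\[
S(\Gamma_{\hat\imath})\le C\left[S_*+S_*^{\theta}\,r_n^{1-\theta}+\left(\frac{\log(M\lceil\log_2n\rceil/\delta)}n\right)^{\frac q{q+2}}\right],\qquad S_*=\min_iS(\Gamma_i).
\]
\end{theorem}

The proof is in Supplement~\ref{app:oracle}. The middle term is a weighted geometric mean of the best error and the learning rate. It replaces the term $S_*^{q/(q+1)}$ given by \eqref{eq:compare}. For fixed $M$, Theorem~\ref{thm:main} shows that the middle term cannot be reduced by more than a logarithmic factor when it dominates.

For example, take the uniform model with $\alpha=2$, $q=1$, $d=4$, and two detectors of which one has error at most $n^{-1/3}$. Inequality \eqref{eq:compare} guarantees $n^{-1/6}$ for the detector of smaller risk. Ignoring both detectors and learning afresh gives $n^{-1/4}$. The optimal guarantee is $n^{-7/24}$ up to logarithms, so no rule attains $n^{-1/3}$.

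\section{Discussions}\label{sec:discussion}
The lower bound persists if the candidates must be ReLU networks of unrestricted size. Indeed, every measurable set is within $\mu$-distance $\epsilon/2$ of the acceptance region of a network, and the lower bound at level $\epsilon/2$ allows arbitrary outputs. It remains a worst-case statement over lists. A list produced by a specific training algorithm may be easier to validate.

In the general model, the hard reference measure has a bounded Lebesgue density but depends on $(\gamma,\epsilon,M)$. The uniform model shows that the difficulty also arises for a single regular measure. We do not determine the complexity for uniform $\mu$ with $\alpha q>d$, or for ratios $\gamma/\epsilon$ below $1/c_1$. Our rule uses the parameters of Assumption~\ref{ass} and exact integrals with respect to $\mu$. We make no claim about its running time or its practical performance.

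\section{Related Works}\label{sec:related}
\subsection{Level Set Estimation and Model Selection}
The classification risk was proposed as a criterion for level set detection in \cite{shs}. It was applied to neural networks in \cite{zhou} and to semi-supervised AD in \cite{lau}. Rates for learning under H\"older and margin conditions are due to Audibert and Tsybakov \cite{at} for classification and to Rigollet and Vert \cite{rv} for level sets.

The closest selection results are the oracle inequalities for the excess risk of Lecu\'e \cite{lecue} and of Maillard, Arlot and Lerasle \cite{mal}. They control $S$ only through \eqref{eq:compare}. Samworth and Wand \cite{sw} tune a kernel bandwidth for a symmetric difference loss, using an expansion specific to that estimator. Practical criteria for comparing detectors without labels are studied in \cite{goix,fung,wt}. We know of no earlier minimax result for selecting among arbitrary detectors under the loss $S$.

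\subsection{Nonsmooth Functionals and Tolerant Testing}
Two of our tools go back to Lepski, Nemirovski and Spokoiny \cite{lns}: unbiased estimation of a trigonometric approximation, and lower bounds by moment matching. Butucea, Mougeot and Tribouley \cite{bmt} applied the first to the excess mass of a density, and \cite{cl,hjm} developed polynomial versions. A trade-off between tolerance and sample size appears in tolerant testing \cite{cjkl,kmwb}, where it is determined up to logarithmic factors for $L^1$ distances.

Selection differs from these problems in two ways. The loss is a discontinuous function of the value of the density. Also, the useful signal $t_0$ may be polynomially smaller than the resolution $t$, so an additive approximation error of order $t$ is too large. We therefore control the weights in relative error.

We also borrow the maximal volume argument for barycentric spanners \cite{ak}, pairwise comparison of candidates \cite{dl}, truncation in the manner of Catoni \cite{catoni}, and Lepski's method \cite{lepski}.

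\section{Conclusion}\label{sec:conclusion}
We have determined, up to constants, how many normal samples are needed to choose an anomaly detector by its level set error. Reweighting improves the guarantee of the classification criterion of \cite{zhou} by a power of the sample size. Even so, any criterion that comes within a constant factor of the better of two detectors needs almost enough data to learn the normal region itself.

\newpage
\appendix
\begin{center}\Large Supplementary Material\end{center}

\section{Auxiliary Lemmas}\label{app:aux}
\begin{proof}[Proof of Lemma \ref{lem:kernel}]
Let $\Phi(x)\in\mathbb R^D$ be the vector of monomials of degree less than $\alpha$.

\emph{Step 1: one scale.} Let $\nu$ be a finite measure on $\X$ and let $m'>0$. We construct $\phi:\X\to[0,1]$ with $\int\phi\,d\nu\le2Dm'$ and a kernel $g$ such that, for $\nu$-almost every $x$ with $\phi(x)<1$,
\begin{equation}\label{eq:onescale}
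|g(x,y)|\le\frac{2D\phi(y)}{m'},\qquad \int g(x,y)\Phi(y)\,d\nu(y)=\Phi(x).
\end{equation}
We may assume $\nu\ne0$. Let $\mathcal G=\{f:|f|\le1/m',\ \int|f|\,d\nu\le1\}$, and let $U$ be the span of the vectors $\int f\Phi\,d\nu$ with $f\in\mathcal G$. Any vector orthogonal to $U$ is orthogonal to $\Phi(x)$ for almost every $x$. Hence $\Phi(x)\in U$ almost everywhere.

Choose $f_1,\dots,f_{\dim U}\in\mathcal G$ so that the parallelepiped spanned by the vectors $v_i=\int f_i\Phi\,d\nu$ has at least half the supremal volume. Write $\Phi(x)=\sum_i\beta_i(x)v_i$. Replacing $f_i$ by $f\in\mathcal G$ multiplies the volume by $|\int f\beta_i\,d\nu|$, so this quantity is at most $2$. The set $E_i=\{|\beta_i|>2\}$ must then have $\nu(E_i)<m'$, since otherwise $f=\sign(\beta_i)\one_{E_i}/\nu(E_i)$ would violate the bound. Now take
\[
\phi=\max_i\max\{\one_{E_i},m'|f_i|\},\qquad g(x,y)=\sum_i\beta_i(x)f_i(y).
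\]

\emph{Step 2: layers.} Partition $\X$ into $G^d$ congruent cubes. Fix one, and let $\nu$ be the restriction of $\mu$ to it. If $\nu(\X)\le m$, call $\nu$ a layer and stop. Otherwise, for each $0\le j\le J$, apply Step~1 to the restriction of $\nu$ to each dyadic subcube of side $1/(2^jG)$, with $m'=m/(4D2^{j(d+1)})$. Extend the resulting functions by zero outside their subcubes.

The maximum $\phi$ of all these functions has $\int\phi\,d\nu\le\sum_jm2^{-j-1}\le m$. Increase $\phi$ within $[0,1]$ until its integral equals $m$. Call $\phi\nu$ a layer and repeat the construction with $(1-\phi)\nu$. The process stops after finitely many steps.

Let $\mu_0$ be the sum of the first layers of all cubes. Every later layer is one of the $\mu_b$, and $\pi_b=\phi\nu$ is the layer just before it. Then $\sum_b\pi_b\le\mu$, and $\phi(x)<1$ for $\mu_b$-almost every $x$. Define $g_{b,j}(x,y)=g(x,y)/\phi(y)$, with $0/0=0$, where $g$ is the kernel of the level-$j$ subcube containing $x$. By \eqref{eq:onescale}, this kernel is bounded by $2D/m'$ and has $L^1(\pi_b)$ norm at most $4D^2$. It is supported in the subcube and reproduces polynomials of degree less than $\alpha$. Taylor's theorem gives the last bound in \eqref{eq:kernel}.

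\emph{Step 3: the uniform measure.} If $mG^d\le1$, write Lebesgue measure on each cube as a sum of $\lceil1/(mG^d)\rceil$ equal measures $\mu_b$. Each has mass in $[m/2,m]$. Take $\pi_b=\mu_b$, and let $g_{b,j}$ be the $L^2(\pi_b)$ reproducing kernel of the polynomials of degree less than $\alpha$ on the level-$j$ subcube containing $x$. By rescaling to the unit cube, this kernel is at most $C$ divided by the $\pi_b$-mass of the subcube. This gives \eqref{eq:kernel}.
\end{proof}

\begin{lemma}\label{lem:osc}
The function $W(v)=\int_0^1\cos(\xi v)\log(1/\xi)\,d\xi$ satisfies $W(v)\asymp1/(1+|v|)$ on $\mathbb R$. If $T$ is a $C^1$ map from $[0,1]$ to a complex Banach space with $T(0)=0$ and $\|T'\|\le\eta$, then
\[
\left\|\int_0^1e^{\ii\xi v}T(\xi)\log\frac1\xi\,d\xi\right\|\le\frac{3\eta}{1+|v|}.
\]
\end{lemma}
\begin{proof}
Integration by parts gives $vW(v)=\int_0^v\sin(y)/y\,dy$. This sine integral is positive for $v>0$ and tends to $\pi/2$. Since $W$ is even and continuous with $W(0)=1$, the first claim follows.

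As $\|T(\xi)\|\le\eta\xi$, the second integral has norm at most $\eta/4$. The function $T(\xi)\log(1/\xi)$ vanishes at both endpoints, and its derivative has $L^1$ norm at most $2\eta$. So the norm of the integral is also at most $2\eta/|v|$.
\end{proof}

\begin{lemma}\label{lem:prior}
Let $k\ge1$ be an integer and $0<a\le1/(4k)$. There is a finitely supported probability measure $\nu$ on $\{a\le|z|\le1\}$ such that $\nu(\{a\})\ge1-2ka$ and $\int P\,d\nu=0$ for every odd polynomial $P$ of degree less than $2k$.
\end{lemma}
\begin{proof}
Let $x_i=\sin\frac{(2i-1)\pi}{2(2k-1)}$, so that $a<x_1<\dots<x_k=1$. Lagrange interpolation of $P(x)/x$ in the variable $x^2$ gives
\[
P(a)=\sum_{i=1}^k\lambda_iP(x_i),\qquad \lambda_i=\frac a{x_i}\prod_{j\ne i}\frac{x_j^2-a^2}{x_j^2-x_i^2}.
\]
The sign of $\lambda_i$ is $(-1)^{i-1}$. The odd polynomial $\sin((2k-1)\arcsin x)$ equals $(-1)^{i-1}$ at $x_i$, so
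\[
\sum_i|\lambda_i|=\sin((2k-1)\arcsin a)\le2ka .
\]
Put mass $1$ at $a$ and mass $|\lambda_i|$ at $(-1)^ix_i$, and normalize.
\end{proof}

\section{Proof of Theorem \ref{thm:main}: Upper Bound}\label{app:upper}
The main step is the following statement, which holds for all $r,c_0>0$.

\begin{proposition}\label{prop:upper}
Let $0<\gamma\le1$, $0<\epsilon\le c_1\gamma$, $M\ge2$, $0<\delta\le1/2$ and $n\ge C\Psi(\log(M/\delta))$. If $h\in\mathcal P_\mu$ and $\min_iS(\Gamma_i)\le\epsilon$, the rule of Section~\ref{sec:method} satisfies $S(\Gamma_{\hat\imath})\le\gamma$ with probability at least $1-\delta$.
\end{proposition}

The Poisson variable exceeds $n$ with probability at most $e^{-n+(e-1)n/4}\le e^{-n/2}\le\delta/2$. At this cost we may analyze the rule as if it had an infinite sample and never stopped. By Poisson thinning, all the $\Pi_b$ and $\Pi_{b,j}$ are then independent Poisson processes, with intensities $n_0h\,d\mu_b$ and $n_jh\,d\pi_b$. We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable.

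\subsection{Mean and Second Moment of the Weights}
\begin{lemma}\label{lem:weight}
If $C_1$ is large enough, then for $\mu_b$-almost every $x$,
\[
\E\widehat w_b(x)\asymp\frac t{t+|u(x)|},\qquad \|\widehat w_b(x)\|_2\le e^{CK}\frac t{t+|u(x)|}.
\]
The constants do not depend on $C_2$, $c_2$ or $c_1$.
\end{lemma}
\begin{proof}
Write $g_j=g_{b,j}(x,\cdot)$ and $y_j=K2^{-j\alpha}$, so that $1\le y_J<2^\alpha$. Set
\[
a_j=\frac1t\int(g_j-g_{j-1})h\,d\pi_b,\qquad s_j^2=\frac1{n_jt^2}\int(g_j-g_{j-1})^2h\,d\pi_b,\qquad v=\sum_{j=0}^Ja_j-\frac\rho t .
\]
By \eqref{eq:kernel} and \eqref{eq:param},
\[
|a_j|\le Cy_j\quad(j\ge1),\qquad s_j^2\le CK2^{j(d+2)},\qquad |v-u(x)/t|\le C.
\]
In particular $1+|v|\asymp1+|u(x)|/t$. A Poisson process with intensity $\Lambda$ satisfies $\E\prod_Y(1+f(Y))=\exp\int f\,d\Lambda$ for bounded complex $f$. Hence
\begin{equation}\label{eq:gen}
\E H_j(z)=e^{za_j},\qquad \|H_j(z)\|_2=\exp\big(a_j\re z+|z|^2s_j^2/2\big).
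\end{equation}
The function
\[
F(z)=e^{-za_0}H_0(z)\prod_{j=1}^Je^{-za_j}\widetilde H_j(z)
\]
is a product of independent factors, and $F(0)=1$. Definition \eqref{eq:weight} becomes
\begin{equation}\label{eq:wF}
\widehat w_b(x)=W(v)+\re\int_0^1e^{\ii\xi v}\big(F(\ii\xi)-1\big)\log\frac1\xi\,d\xi .
\end{equation}

\emph{The mean.} Comparing coefficients in \eqref{eq:gen} shows that the $j$-th factor of $\E F(z)$, for $j\ge1$, is $e^{-za_j}\sum_{l\le k_j}(za_j)^l/l!$. The factor with $j=0$ has mean $1$. The derivative of $e^{-y}\sum_{l\le k}y^l/l!$ is $-e^{-y}y^k/k!$. So on the segment $z=\ii\xi$, $0\le\xi\le1$, the derivative of the $j$-th factor has modulus at most
\[
\eta_j=\frac{|a_j|^{k_j+1}}{k_j!}\le|a_j|\left(\frac{e|a_j|}{k_j}\right)^{k_j}\le Cy_je^{-C_1y_j}\le\frac{2C}{C_1^2y_j},
\]
provided $C_1\ge e^2C$. The factor itself has modulus at most $1+\eta_j$.

Let $\eta=\sum_j\eta_j$. The derivative of $\xi\mapsto\E F(\ii\xi)$ is bounded by $\eta e^\eta$. Since $\sum_j1/y_j\le1/(1-2^{-\alpha})$, a large $C_1$ makes $\eta$ as small as we wish. Lemma~\ref{lem:osc} and \eqref{eq:wF} then give $|\E\widehat w_b(x)-W(v)|\le W(v)/2$, which proves the first claim.

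\emph{The second moment.} Let $j\ge1$ and $R_j=2^{-j(d+3)/2}$. On the circle $|z|=R_j$, \eqref{eq:gen} gives $\|H_j(z)\|_2\le\exp(|a_j|+CK2^{-j})$. By Cauchy's formula, the coefficient of $z^l$ in $H_j$ has norm at most $R_j^{-l}$ times this bound. Thus, for $|z|\le2$,
\[
\|e^{-za_j}\widetilde H_j(z)\|_2\le(4/R_j)^{k_j}\exp\big(3|a_j|+CK2^{-j}\big)\le\exp\big(CK(j2^{-j\alpha}+2^{-j})\big).
\]
The exponents are summable over $j$. Also $\|e^{-za_0}H_0(z)\|_2\le e^{2s_0^2}\le e^{CK}$. By independence, $\|F(z)\|_2\le e^{CK}$ for $|z|\le2$. Cauchy's formula gives the same bound for $\|F'(\ii\xi)\|_2$ when $0\le\xi\le1$. Applying Lemma~\ref{lem:osc} in $L^2$ to \eqref{eq:wF} proves the second claim.
\end{proof}

\subsection{Error Probability of One Comparison}
By \eqref{eq:param},
\[
mG^d\le\frac{2^d\big(1+(Kt)^{-d/\alpha}\big)}{nKt^2}\le\frac C{n\gamma^{2/q}}\left(1+\frac{\gamma^{-d/(\alpha q)}(\epsilon/\gamma)^{p+1}}{K^p}\right).
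\]
This is at most $C\gamma\Psi(\ell)/n$ in the general model and at most $C\Psi(\ell)/n$ in the uniform model. The constant in Proposition~\ref{prop:upper} is chosen last. If it is large enough, Lemma~\ref{lem:kernel} gives $\mu_0(\X)\le\gamma/8$ in the first case and $\mu_0=0$ in the second.

Fix $i$ with $S(\Gamma_i)\le\epsilon$, and fix $i'$ with $\Delta:=\mu(\Gamma_i\sd\Gamma_{i'})>\gamma/2$.

\begin{lemma}\label{lem:Z}
For suitable constants $C_2$, $c_2$ and $c_1\le1/8$,
\[
\sum_b\E Z_b^2\le\frac{e^{C_2K}\Delta}n,\qquad \sum_b\E Z_b\ge c_2t_0\Delta .
\]
\end{lemma}
\begin{proof}
Given the weights, $Z_b$ has mean $\int\chi u\widehat w_b\,d\mu_b$ and variance $n_0^{-1}\int|\chi|\widehat w_b^2h\,d\mu_b$. Let $\Delta_b=\int|\chi|\,d\mu_b\le m$. Lemma~\ref{lem:weight} and Minkowski's inequality give
\[
\E Z_b^2\le e^{2CK}\left(t^2\Delta_b^2+\frac{12r\Delta_b}n\right).
\]
Since $t^2m\le1/n$ and $K\ge1$, the first claim follows.

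Next, $\sum_b\E Z_b=\sum_b\int\chi u\,\E\widehat w_b\,d\mu_b$, and the integrands are bounded in absolute value by $Ct$. The points misclassified by $\Gamma_i$ therefore contribute at least $-Ct\epsilon=-Cc_1t_0\gamma$. At all other points $\chi u=|\chi u|\ge0$. Consider those correctly classified points at which $\chi\ne0$ and $|u|>(\gamma/(8c_0))^{1/q}$. By Assumption~\ref{ass}, their $(\mu-\mu_0)$-measure is at least
\[
\Delta-\epsilon-\gamma/8-\mu_0(\X)\ge\Delta-3\gamma/8\ge\Delta/4 .
\]
Since $t\ge t_0$, the integrand at these points is at least $ct_0$. Hence $\sum_b\E Z_b\ge(c/4-2Cc_1)t_0\Delta$. Take $c_2=c/8$ and $c_1$ small enough.
\end{proof}

The variables $Z_b$ are independent, and $e^{-\sigma_\tau(z)}\le1-z/\tau+z^2/\tau^2$ for all real $z$. Markov's inequality and Lemma~\ref{lem:Z} give
\begin{equation}\label{eq:onepair}
\mathrm P(i\text{ does not beat }i')\le\exp\left(-\frac{c_2t_0\Delta}\tau+\frac{e^{C_2K}\Delta}{n\tau^2}\right)\le\exp\left(-\frac{c_2^2\,n\gamma^{1+2/q}}{8e^{C_2K}}\right).
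\end{equation}

\subsection{Combining the Bounds}
\begin{proof}[Proof of Proposition \ref{prop:upper}]
The choice of $K$ gives
\[
\ell e^{C_2K}\le e^{C_2}\ell\sqrt{e+V/\ell}\le C\gamma^{1+2/q}\Psi(\ell).
\]
So the right side of \eqref{eq:onepair} is at most $e^{-2\ell}\le\delta/(2M)$. With probability at least $1-\delta/2$, the index $i$ therefore beats every index at distance more than $\gamma/2$. On this event the rule returns an index $\hat\imath$ with the same property. The two indices cannot beat each other, so $\mu(\Gamma_i\sd\Gamma_{\hat\imath})\le\gamma/2$. Hence $S(\Gamma_{\hat\imath})\le\epsilon+\gamma/2\le\gamma$.
\end{proof}

Since $\Psi(\log(4M))\le C\Psi(\log M)$, taking $\delta=1/4$ proves the upper bound of Theorem~\ref{thm:main} when $\log M\le N$.

When $\log M>N$, we show that a plug-in rule succeeds with $n\ge C\gamma^{-1-2/q}N$. Let $t_1$ be a small constant multiple of $t_0$. Apply Lemma~\ref{lem:kernel} with $J=0$, $G=\lceil t_1^{-1/\alpha}\rceil$ and $m=1/(nt_1^2)$. Then $mG^d\le C\gamma^{-(p+1)/q}/n$, so again $\mu_0(\X)\le\gamma/8$ in both models. Define
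\[
\widehat u_b(x)=\frac1n\sum_{l=1}^ng_{b,0}(x,X_l)\frac{d\pi_b}{d\mu}(X_l)-\rho,\qquad \widehat S(\Gamma)=\sum_b\mu_b\big(\Gamma\sd\{\widehat u_b>0\}\big).
\]
By \eqref{eq:kernel}, the bias of $\widehat u_b(x)$ is at most $Ct_1$, and each summand has absolute value and variance at most $C/m$. Since $u$ is bounded, Bernstein's inequality shows that $\{\widehat u_b>0\}$ misclassifies $x$ with probability at most $C\exp(-cu(x)^2/t_1^2)$. By Assumption~\ref{ass}, the $\mu$-integral of this bound is at most $Ct_1^q\le\gamma/32$.

Markov's inequality now gives $\sup_\Gamma|\widehat S(\Gamma)-S(\Gamma)|\le\gamma/8+\mu_0(\X)\le\gamma/4$ with probability at least $3/4$. On this event the minimizer of $\widehat S$ over the list has error at most $\epsilon+\gamma/2$. The minimizer over all measurable sets has error at most $\gamma/2$, so the same sample size suffices without a list.\qed

\section{Proof of Theorem \ref{thm:main}: Lower Bound}\label{app:lower}
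In this section $\gamma$ is sufficiently small and $t_0=\gamma^{1/q}$. The constants do not depend on $r$ or $c_0$.

\subsection{A Family of Densities}
We call the uniform model with $q>1$ the \emph{steep case}. There $\alpha<1$ and $\alpha q\le1$, and we set $\varphi(x)=(1-\|2x-\one\|_\infty)_+^\alpha$. In all other cases we use the smooth bump
\[
\varphi(x)=\exp\left(-\frac{\varrho^2}{1-\varrho^2}\right)\one\{\varrho<1\},\qquad \varrho=\|2x-\one\|_2 .
\]
Let $\psi(x)=\varphi(2x_1,x_2,\dots,x_d)-\varphi(2x_1-1,x_2,\dots,x_d)$, and let $v_0$ be the volume of $\{|\psi|\ge1/2\}$. Put $C_0=20/v_0$. Let $\lambda=1/2$ in the general model and $\lambda=(C_0\gamma)^{1/d}$ in the uniform model. In both models $\lambda^dt_0^{-d/\alpha}\asymp N$.

Take an amplitude $A$ with
\begin{equation}\label{eq:A}
t_0\le A\le\min\{\rho/4,\lambda^\alpha\}.
\end{equation}
Partition $I=[0,\lambda]^d$ into
\begin{equation}\label{eq:B}
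B=\lfloor\lambda A^{-1/\alpha}\rfloor^d\asymp N(t_0/A)^{d/\alpha}
\end{equation}
congruent cubes $I_b$. Let $\psi_b$ be the copy of $\psi$ rescaled to $I_b$. We call $\{|\psi_b|\ge1/2\}$ the \emph{core} of $I_b$.

\begin{lemma}\label{lem:family}
If $r$ and $c_0$ are large enough, there are a measure $\mu$ in the model and a function $h_0$ with the following properties.
\begin{enumerate}
\item[(i)] The restrictions of $\mu$ to the $I_b$ are translates of each other. Each has mass at most $C_0\gamma/B$, and each core has mass $20\gamma/B$.
\item[(ii)] On $I$ we have $h_0=\rho-y$ for a constant $y\in[0,t_0/4]$.
\item[(iii)] The function $h_z=h_0+A\sum_bz_b\psi_b$ lies in $\mathcal P_\mu$ whenever $t_0/A\le|z_b|\le1$ for all $b$.
\end{enumerate}
\end{lemma}
\begin{proof}
The cubes have side at least $A^{1/\alpha}$, so $A\sum_bz_b\psi_b$ has H\"older norm at most $C$. For the measures below it has integral zero by symmetry. Also, (ii) and \eqref{eq:A} imply $h_z\ge\rho/2$ on $I$.

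\emph{General model.} Let $h_0\ge0$ be a fixed smooth function of $x_1$ that equals $\rho$ on $[0,0.5]$, equals $0$ on $[0.6,0.7]$, and equals $\rho+2$ on $[0.9,1]$. Spread mass $20\gamma$ uniformly over the cores. Spread the remaining mass over the last two slabs, uniformly on each, in the proportion that makes $\int h_0\,d\mu=1$. This is possible for small $\gamma$. We have $|h_z-\rho|\ge t_0/2$ on the cores and $|h_z-\rho|\ge\min\{\rho,2\}$ on the slabs, which gives the margin condition.

\emph{Uniform model.} Let $(\kappa,y)=(\alpha,0)$ in the steep case and $(\kappa,y)=(1,t_0/4)$ otherwise. In both cases $\kappa q\le1$. Fix a smooth function $\varsigma:[0,1]\to[0,1]$ equal to $1$ on $[0,1/8]$ and to $0$ on $[1/4,1]$. Define
\[
h_0(x)=\rho\exp\Big(\vartheta\,\Omega(x)\sign(x_1-x^*)|x_1-x^*|^\kappa\Big)-y\varsigma(x_1),\qquad \Omega(x)=\sum_{i=1}^d(x_i-\lambda)_+^\alpha .
\]
Fix $\vartheta$ so large that, at $\lambda=y=0$, the integral of $h_0$ is below $1$ for $x^*=1$ and above $1$ for $x^*=1/2$. By continuity, for small $\gamma$ some $x^*\in[1/2,1]$ gives integral $1$. For small $\gamma$ we also have $h_0>0$ and $\lambda\le1/16$, and the H\"older norm of $h_0$ is at most $C$.

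It remains to bound the volume of $E_s=\{|h_z-\rho|\le s\}$ by $Cs^q$ for $0<s\le1$. We treat three regions.

On $\{x_1>1/4\}$ we have $|h_z-\rho|\ge c|x_1-x^*|^\kappa$. This part of $E_s$ has volume at most $Cs^{1/\kappa}\le Cs^q$.

On $\{x_1\le1/4\}\setminus I$ we have $\rho-h_z\ge c\Omega+y\varsigma$. This part of $E_s$ lies in $[0,\lambda+Cs^{1/\alpha}]^d\setminus I$. In the steep case its volume is at most $Cs^{1/\alpha}\le Cs^q$. Otherwise $c\Omega+y\varsigma\ge y$ for small $\gamma$, so the part is empty if $s<y$. If $s\ge y$, its volume is at most $C(\gamma+s^{d/\alpha})\le Cs^q$, because $\gamma=(4y)^q$ and $\alpha q\le d$.

On $I$, which has volume $C_0t_0^q$, it suffices to show that $E_s$ occupies a fraction at most $C(s/t_0)^q$ of each cube when $s\le t_0/8$. In the steep case $E_s\cap I_b\subset\{|\psi_b|\le s/t_0\}$, and the fraction is at most $d(s/t_0)^{1/\alpha}\le d(s/t_0)^q$. Otherwise, points of $E_s\cap I_b$ satisfy
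\[
\frac{y-s}{A|z_b|}\le|\psi_b|\le\frac{y+s}{A|z_b|}\le\frac38 .
\]
This confines $\log|\psi_b|$ to an interval of length at most $Cs/t_0$. Where $0<\varphi\le3/8$ we have $|d\log\varphi/d\varrho|\ge1$. So the fraction is at most $Cs/t_0\le C(s/t_0)^q$.
\end{proof}

\subsection{Reduction to One Cube}
We use Assouad's argument with a mixture in each cube. Put $a=t_0/A$ and $\beta=\epsilon/(20C_0\gamma)\le1/2$. Let $\nu$ be a probability measure on $\{a\le|z|\le1\}$ with $\nu(\{a\})\ge1-\beta$.

For $z\in[-1,1]$, let $P_z$ be the law of a Poisson process on $I_1$ with intensity $10n(h_0+Az\psi_1)\,d\mu$. Let $P_\pm=\int P_{\pm z}\,d\nu(z)$, and let $L=\min\{\lfloor\log_2M\rfloor,B\}$.

\begin{lemma}\label{lem:assouad}
If $(2B/L)\KL(P_-\|P_+)\le1/50$, there is a list of $M$ detectors for which no rule with $n$ samples meets the guarantee in the definition of $\nsel$. This holds even if the rule may return an arbitrary set $\widehat\Gamma$.
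\end{lemma}
\begin{proof}
Divide the cubes into $L$ groups of at most $2B/L$ cubes each. For $\omega\in\{\pm1\}^L$, let $\omega(b)$ be the sign of the group containing $I_b$. Let $\Gamma_\omega=\{h_z>\rho\}$ for the vector $z_b=a\omega(b)$. These sets form the list, with repetitions if $2^L<M$.

Draw $\omega$ uniformly, draw $\zeta_b\sim\nu$ independently, and let the true density be $h_z$ with $z_b=\omega(b)\zeta_b$. Its level set differs from $\Gamma_\omega$ only on cubes with $\zeta_b\ne a$. Thus $\E S(\Gamma_\omega)\le\beta C_0\gamma=\epsilon/20$, and $S(\Gamma_\omega)\le\epsilon$ with probability at least $0.95$.

Observe a Poisson process with intensity $10nh_z\,d\mu$. With probability at least $1-e^{-5n}\ge0.99$ it has at least $n$ points. In that case we give the rule $n$ of them, chosen at random, and otherwise we set $\widehat\Gamma=\emptyset$. If the rule meets the guarantee, then $\mu(\widehat\Gamma\sd\Gamma_\omega)\le2\gamma$ with probability at least $0.95\cdot0.99\cdot0.75>0.7$. The cores have total mass $20\gamma$. So the expected mass of $\widehat\Gamma\sd\Gamma_\omega$ inside the cores is at most $2\gamma+0.3\cdot20\gamma=8\gamma$.

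Given $\omega$, the observations in different cubes and outside $I$ are independent. By Pinsker's inequality, changing one coordinate of $\omega$ changes their joint law by at most $0.1$ in total variation. Since $y<t_0/2$, a point $x$ in the core of $I_b$ belongs to $\Gamma_\omega$ exactly when $\omega(b)\psi_b(x)>0$. Each such point therefore lies in $\widehat\Gamma\sd\Gamma_\omega$ with probability at least $0.45$. The expected mass inside the cores is then at least $9\gamma$, a contradiction.
\end{proof}

The likelihood ratio formula for Poisson processes gives
\begin{equation}\label{eq:chi}
\int\frac{dP_z\,dP_{z'}}{dP_a}=e^{\Lambda(z-a)(z'-a)},\qquad
\Lambda=10nA^2\int_{I_1}\frac{\psi_1^2}{h_0+t_0\psi_1}\,d\mu\le\frac{CnA^2\gamma}B .
\end{equation}

\subsection{The Two Terms of the Lower Bound}
Let $\ell=\min\{\log M,N\}$.

\paragraph{The first term.} Take $A=t_0$, so that $a=1$, and let $\nu$ be the point mass at $1$. Condition \eqref{eq:A} holds for small $\gamma$; in the uniform model this uses $\alpha q\le d$. By \eqref{eq:B}, $B\asymp N$ and hence $L\asymp\ell$. Jensen's inequality and \eqref{eq:chi} give $\KL(P_-\|P_+)\le4\Lambda$, so
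\[
\frac{2B}L\KL(P_-\|P_+)\le\frac{Cn\gamma^{1+2/q}}{\ell}.
\]
Lemma~\ref{lem:assouad} shows that $\nsel\ge c\gamma^{-1-2/q}\ell$.

\paragraph{The second term.} Let $k=\lceil\log(e+V/\ell)\rceil$. We must show that $\nsel\ge c\gamma^{-1-2/q}V/k^p$. In view of the first term, we may assume
\begin{equation}\label{eq:large}
V/k^p\ge C_3\ell
\end{equation}
for a large constant $C_3$. Since $V\le N$, this forces $\ell=\log M$.

Take $a=\beta/(2k)$, $A=t_0/a$, and $\nu$ from Lemma~\ref{lem:prior}. As $V\asymp N\beta^{2+d/\alpha}$,
\[
\lambda^dA^{-d/\alpha}\asymp N(\beta/k)^{d/\alpha}\asymp V\beta^{-2}k^{-d/\alpha}\ge C_3\ell .
\]
For large $C_3$ this implies \eqref{eq:A} and $B\ge\log_2M$. Therefore
\[
L\asymp\ell,\qquad B\beta^2\asymp Vk^{-d/\alpha},\qquad \Lambda\le\frac{Cn\gamma^{1+2/q}k^{p+1}}V .
\]
Suppose that $n\le c\gamma^{-1-2/q}V/k^p$, with $c$ so small that $4e\Lambda\le k$. Since $P_+\ge P_a/2$, expanding the exponential in \eqref{eq:chi} gives
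\[
\KL(P_-\|P_+)\le\int\frac{(dP_+-dP_-)^2}{dP_+}\le2\sum_{j\ge0}\frac{\Lambda^jD_j^2}{j!},\qquad D_j=\int\big[(z-a)^j-(-z-a)^j\big]\,d\nu(z).
\]
The integrand in $D_j$ is an odd polynomial of degree at most $j$, so $D_j=0$ for $j\le2k$. For $j>2k$ we have $|D_j|\le(2a)^j+2\beta2^j\le3\beta2^j$. Hence
\[
\KL(P_-\|P_+)\le18\beta^2\sum_{j>2k}\left(\frac{4e\Lambda}j\right)^j\le18\beta^24^{-k}.
\]
By the choice of $k$ and \eqref{eq:large},
\[
\frac{2B}L\KL(P_-\|P_+)\le C\,\frac V\ell\,4^{-k}\le C\left(\frac V\ell\right)^{1-\log4}\le C\,C_3^{1-\log4}.
\]
This is at most $1/50$ when $C_3$ is large, so Lemma~\ref{lem:assouad} applies. Together the two terms give $\nsel\ge c\Psi(\ell)$, for rules with arbitrary outputs.\qed

\section{Proof of Theorem \ref{thm:oracle}}\label{app:oracle}
In both models, the definitions of $\theta$ and $r_n$ give
\[
\gamma^{-1-2/q}V=n\big(\epsilon^\theta r_n^{1-\theta}/\gamma\big)^{(p+1)/\theta}.
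\]
Let $\delta'=\delta/\lceil\log_2n\rceil$ and $\ell=\log(M/\delta')$. For a large constant $C$, define
\[
\mathcal B(\epsilon)=C\big[\epsilon+\epsilon^\theta r_n^{1-\theta}+(\ell/n)^{q/(q+2)}\big].
\]
Since $\Psi(\ell)\le\gamma^{-1-2/q}(\ell+V)$, Proposition~\ref{prop:upper} applies with failure probability $\delta'$ whenever $\epsilon>0$ and $\mathcal B(\epsilon)\le\gamma\le1$.

Consider the values $\gamma\in\{1,1/2,1/4,\dots\}$ that exceed $\mathcal B(0)$. As $\mathcal B(0)\ge1/n$, there are at most $\lceil\log_2n\rceil$ of them. If there are none, return $1$. For each value, run the rule of Section~\ref{sec:method} with $\epsilon=\mathcal B^{-1}(\gamma)$, and call its output $\widehat\Gamma_\gamma$. Return $\widehat\Gamma_\gamma$ for the smallest $\gamma$ such that
\[
\mu(\widehat\Gamma_\gamma\sd\widehat\Gamma_{\gamma'})\le2\gamma'\qquad\text{for all larger values }\gamma'.
\]
The theorem is trivial if $\mathcal B(S_*)\ge1$. Otherwise, let $\gamma_*\le2\mathcal B(S_*)$ be the smallest value exceeding $\mathcal B(S_*)$. With probability at least $1-\delta$, we have $S(\widehat\Gamma_\gamma)\le\gamma$ for all values $\gamma\ge\gamma_*$. On this event $\gamma_*$ satisfies the displayed condition, so the returned set is within $2\gamma_*$ of $\widehat\Gamma_{\gamma_*}$. Its error is at most $3\gamma_*\le6\mathcal B(S_*)$.\qed

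\end{document}
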